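# On the Limits of Shape-Invariant Hazard Regression under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox model, a time-varying dose may respond to the past of the whole cohort, and its effect is still estimable at the root-$n$ rate. We show that this fails in the shape-invariant hazard model of Zheng and Chen, which also contains an additive effect and a time-scale effect $\beta_1$. Suppose that the dosing rule is predictable but unknown, the time-scale covariate is nondegenerate, and the usual information is of order $n$. Suppose also that the other two coefficients are known. For doses in an interval and baseline hazards of Hölder smoothness $s>0$, the minimax error for the log hazard ratio is of order
$$n^{-1/2}+\min\{|\beta_1|^s,\ n^{-s/(2s+1)}\}.$$
The lower bound uses two families of laws with different hazard ratios whose mixtures coincide exactly. For fixed $\beta_1\ne0$, the root-$n$ rate is attainable with two dose levels, without any smoothness. With three or more levels it is unattainable for every finite $s$. When all three coefficients are unknown, doses lie in $[-1,1]$ and $s\ge1$, the minimax rate under a corresponding information condition is $n^{-s/(2s+1)}$.

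## 1 Introduction

In their analysis of infant survival in the HIVNET 012 trial, Zheng and Chen (2016) let maternal viral load change the time scale, treatment multiply the hazard, and maternal CD4+ count add to it. Their model combines those of Lin and Ying (1995) and Chen and Jewell (2001):
$$\lambda(t\mid Z)=\lambda_0(te^{\beta_1Z_1})\,e^{\beta_1Z_1}e^{\beta_2Z_2(t)}+\beta_3Z_3(t).\tag{1}$$
Their main theorem states that a moment estimator of $\beta$ is root-$n$ consistent and asymptotically normal.

Treatment in that trial was fixed at randomization, but model (1) allows it to vary in time. The model also says that some subjects pass through each stage of the disease before the others. Their experience could then guide the dose given to slower subjects at the same stage. We call dependence of a covariate on the past of other subjects *feedback*.

Feedback is harmless in the Cox and additive models, whose martingale theory rests on predictability rather than independence (Andersen and Gill 1982; Lin and Ying 1994). Zheng and Chen also use martingales, but they follow Tsiatis (1990) and work on the rescaled time axis. That step is justified for independent subjects. We ask whether the root-$n$ rate extends, by any estimator, to predictable covariates. It does not, and for a continuous dose we determine the loss up to constants.

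Two time scales also arise in the Cox model with staggered entry (Sellke and Siegmund 1983). Luo, Xu and Ying (2011) obtain root-$n$ theory there for response-dependent allocation at entry. In panel data, Bonhomme, Dano and Graham (2023) show that feedback can destroy identification in binary choice models. The same authors (2025) characterize the moment conditions that are robust to it.

The closest lower bounds we know concern Gaussian regression with $d$ adaptively chosen regressors. There the standardized error of one coefficient can be inflated by a factor $\sqrt d$ (Khamaru et al. 2021; see also Lattimore 2023). Taking $d=n^{1/(2s+1)}$ suggests one of the three terms in our rate. Those bounds, however, let the design choose the nuisance regressors. If only one regressor is adaptive and the others are independent draws, the inflation is at most logarithmic (Lin et al. 2023).

In model (1), each subject crosses the stages once, on a fixed schedule. In our example only one bounded covariate is adaptive and the information is of order $n$, yet the loss is polynomial. To our knowledge, the exact construction, the dependence on $\beta_1$, and the distinction between two and three dose levels are new.

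Section 2 sets out the model. Section 3 gives the estimators and the theorems. Section 4 contains two examples, Section 5 a discussion, and Section 6 the proofs.

## 2 The Shape-Invariant Hazard Regression Model with Feedback

We follow $n$ subjects over calendar time $t\in[0,1]$, with a common filtration $(\mathcal G_t)$. Subject $i$ leaves at a stopping time $T_i^*\le1$, and $Y_i(t)=\mathbf 1(T_i^*\ge t)$. The counting process $N_i$ can jump only at $T_i^*$, and no two of the $N_i$ jump together.

The covariates $Z_{1i}\in[-1,1]$ are nonrandom. The dose $Z_{2i}(t)$ takes values in a set $\mathcal D\subset[-1,1]$, and $Z_{3i}(t)\in[-1,1]$. Both are left-continuous, adapted to $(\mathcal G_t)$, and observed while the subject is at risk. For $\beta\in[-1,1]^3$, put $a_i=e^{\beta_1Z_{1i}}$. We assume that
$$M_i(t)=N_i(t)-\int_0^tY_i\lambda_i\,dt',\qquad \lambda_i(t)=a_i\lambda_0(a_it)e^{\beta_2Z_{2i}(t)}+\beta_3Z_{3i}(t)\ge0,$$
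is a $(\mathcal G_t)$-martingale.

Fix $L\ge10$. Let $\mathcal H_0$ be the set of Borel functions $f:[0,3]\to[1/L,L]$. For $s>0$ and $r=\lceil s\rceil-1$, let $\mathcal H_s$ consist of those $f\in\mathcal H_0$ with
$$|f^{(j)}|\le L\quad(1\le j\le r),\qquad |f^{(r)}(u)-f^{(r)}(u')|\le L|u-u'|^{s-r}.$$
We write $\mathcal P(s,\mathcal D)$ for the set of all laws as above with $\lambda_0\in\mathcal H_s$. The rules that generate covariates and censoring are otherwise unrestricted and unknown.

We call $u=a_it$ the *stage* of subject $i$. A tilde denotes a process read at its stage, so that $\tilde N_i(u)=N_i(u/a_i)$. We abbreviate $\tilde Z_i=\tilde Z_{2i}$ and put $\tilde Y_i(u)=0$ for $u>a_i$. Removing the additive effect gives
$$dX_i(u):=d\tilde N_i-\tilde Y_i\beta_3\tilde Z_{3i}a_i^{-1}du=\tilde Y_i\lambda_0e^{\beta_2\tilde Z_i}du+d\tilde M_i.\tag{2}$$
With $0/0=0$, define
$$y=\frac1n\sum_i\tilde Y_i,\qquad S=\frac1n\sum_i\tilde Y_i\tilde Z_i,\qquad \bar Z=\frac Sy,\qquad v=\frac1n\sum_i\tilde Y_i(\tilde Z_i-\bar Z)^2,$$
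and let $I_n=\int_0^3v(u)\,du$. Note that $v\le y\le1$. When $\beta_3=0$, the quantity $nI_n$ is within constant factors of the usual partial likelihood information for $\beta_2$.

The lower bounds need the time-scale covariate to vary:

**(Z)** For a fixed $\rho>0$ and some $z^*$, at least $\rho n$ of the $Z_{1i}$ are $\ge z^*+\rho$, and at least $\rho n$ are $\le z^*-\rho$.

Throughout, $c$ and $C$ are positive constants depending only on $s,L,\rho,\mathcal D$ and the information level $\kappa$ below. The same holds for the constants implied by $\asymp$.

## 3 Inference

In Sections 3.1 and 3.2, the coefficients $\beta_1$ and $\beta_3$ are known. For given $\beta_1,\beta_3,Z_{11},\dots,Z_{1n}$ and $\kappa>0$, the minimax risk is
$$R_n(s,\mathcal D)=\inf_{\hat\beta_2}\ \sup_{\mathcal P(s,\mathcal D)}E\big[|\hat\beta_2-\beta_2|\,\mathbf 1(I_n\ge\kappa)\big].$$
Thus no error is charged on samples with little information.

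We use moment functions of the form
$$U(b)=\frac1n\sum_i\int W_i(u)e^{-b\tilde Z_i(u)}dX_i(u),\qquad |b|\le1.\tag{3}$$
The weight $W_i=\tilde Z_i-\bar Z$ gives the following classical benchmark.

**Proposition 1.** *Let $\lambda_0\in\mathcal H_0$. Suppose either that $\beta_1=0$, or that each subject follows the model in its own filtration and these filtrations are independent. With $W_i=\tilde Z_i-\bar Z$, a minimizer of $|U|$ has risk at most $Cn^{-1/2}$.*

So neither feedback nor a time-scale effect slows estimation by itself. When both are present, $\bar Z(u)$ involves doses chosen after the fast subjects have passed stage $u$.

### 3.1 Estimation of the Treatment Effect

Let $s>0$ and $\epsilon_n=n^{-s/(2s+1)}$. We use two estimators.

The first minimizes a standard least squares contrast (see Reynaud-Bouret 2006). Let $\lambda_i^{b,f}$ be the hazard with $(b,f)$ in place of $(\beta,\lambda_0)$, and put $\|g\|_n^2=n^{-1}\sum_i\int Y_ig_i^2dt$. Let $\mathcal N$ be the product of a grid of mesh $1/n$ for $b$ and a minimal uniform $\epsilon_n$-net in $\mathcal H_s$. Known coordinates of $b$ are held at their true values. Define $(\check\beta,\check f)$ as a minimizer over $\mathcal N$ of
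$$\|\lambda^{b,f}\|_n^2-\frac2n\sum_i\int\lambda_i^{b,f}dN_i.\tag{4}$$

The second estimator is for small $|\beta_1|$. It extrapolates the baseline at stage $u$ backwards, from stages that nobody had reached when the doses for stage $u$ were chosen. Put
$$\eta=\frac{\min(\kappa,1)}{24L^2},\qquad \ell=\ell_0=6|\beta_1|+n^{-1/(2s)},\qquad \ell_j=jK\ell\quad(1\le j\le r).$$
Let $\omega_0,\dots,\omega_r$ be the Lagrange weights satisfying $\sum_j\omega_jP(\ell_j)=P(0)$ for polynomials $P$ of degree at most $r$. They do not depend on $\ell$. By Lagrange's formula, $\omega_0\to1$ and $\omega_j=O(1/K)$ for $j\ge1$ as $K\to\infty$. Fix $K\ge2$ so that
$$|\omega_0-1|+\sum_{j\ge1}|\omega_j|\le\eta.\tag{5}$$
Let $\bar u=\sup\{u:y(u)\ge\eta\}$ and $u^*=(\bar u-\ell_r)_+$. In (3), take
$$W_i(u)=\tilde Z_i(u)\mathbf 1(u\le u^*)-\sum_{j=0}^r\omega_j\frac{S(u-\ell_j)}{y(u)}\mathbf 1(\ell_j<u\le u^*+\ell_j).\tag{6}$$
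Each $X_i$ has total variation at most 2, so $|U''|\le C_1:=2e(1+2/\eta)$. The *lagged estimator* minimizes $|U(b)|$ over those $b\in[-1,1]$ with $|b-\check\beta_2|\le\eta':=\kappa/(16LC_1)$.

**Theorem 1.** *Let $s>0$, let $\mathcal D$ be a nondegenerate interval, and assume (Z). There is $\kappa_0=\kappa_0(\rho,\mathcal D)>0$ such that, for $0<\kappa\le\kappa_0$ and all large $n$,*
$$R_n(s,\mathcal D)\asymp n^{-1/2}+\min\{|\beta_1|^s,\ n^{-s/(2s+1)}\},$$
*uniformly in $\beta_1,\beta_3\in[-1,1]$. The rate is attained by the lagged estimator if $|\beta_1|\le n^{-1/(2s+1)}$, and by $\check\beta_2$ otherwise. The upper bound holds for every $\mathcal D$ and $\kappa$, and without (Z).*

The root-$n$ rate therefore survives exactly when $\beta_1=O(n^{-1/(2s)})$. For fixed $\beta_1\ne0$, the single number $\beta_2$ can be estimated only at the usual rate for an entire $s$-smooth curve. The smoothness assumed by Zheng and Chen is essentially $s=2$, for which the rate is $n^{-1/2}+\min\{\beta_1^2,n^{-2/5}\}$.

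The lower bound rests on an exact statement.

**Theorem 2.** *Let $s\ge0$, let $\mathcal D$ be a nondegenerate interval, and assume (Z) and $\beta_1\ne0$. Let $n$ be large and let $m\ge1/(\rho|\beta_1|)$ be an integer. Suppose $\gamma_0,\gamma_1\in[-1,1]$ satisfy*
$$|\gamma_0-\gamma_1|\le c\min\{m^{-s},\sqrt{m/n}\}.$$
*Then there are two families $\{P_{0,\sigma}\}$ and $\{P_{1,\sigma}\}$ in $\mathcal P(s,\mathcal D)$, indexed by $\sigma$ in a cube, such that:*

1. *under $P_{j,\sigma}$ we have $\beta_2=\gamma_j$, and the doses are determined by $m$ interim decisions at fixed dates;*
2. *$P_{j,\sigma}(I_n\ge\kappa_0)\ge0.95$ for all $j$ and $\sigma$;*
3. *the uniform mixtures of the two families give the same law to the data.*

Any test of level $\alpha$ over the first family thus has power at most $\alpha$ somewhere in the second. One may take $\gamma_0=0$, or $\gamma_0=-\gamma_1$. For fixed $\beta_1\ne0$, the root-$n$ rate is lost as soon as the number of interim decisions tends to infinity, however slowly.

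### 3.2 The Number of Dose Levels

Let $\mathcal D=\{0,1\}$. Number the subjects so that $a_1\ge\dots\ge a_n$, and put $\varepsilon_i=\tilde Y_i(2\tilde Z_i-1)$. In (3), take
$$W_i=\frac1n\Big(\varepsilon_i\sum_{j>i}\tilde Y_j-\tilde Y_i\sum_{j<i}\varepsilon_j\Big).\tag{7}$$
This compares every pair of subjects at a common stage, with the dose of the faster one as instrument. It adapts forward differencing from panel data (Chamberlain 1992; Arellano and Bover 1995; Wooldridge 1997). The function $U$ is now affine in $e^{-b}$, so a minimizer of $|U|$ is available in closed form. Any other two-point set reduces to this case by an affine recoding, which changes only constants.

**Theorem 3.** *Let $s\ge0$.*

*(a) If $\mathcal D$ has two points, then $R_n(s,\mathcal D)\le Cn^{-1/2}$ for all $\beta_1$, $\beta_3$ and $\kappa>0$. A minimizer of $|U|$ with weight (7) achieves this bound.*

*(b) Suppose $\mathcal D$ has at least three points, (Z) holds, $\beta_1\ne0$ is fixed, and $\kappa\le\kappa_0(\rho,\mathcal D)$. Then $R_n(s,\mathcal D)\ge cn^{-2s/(4s+1)}$ for all large $n$.*

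For baselines that are only bounded above and below ($s=0$), two levels give the root-$n$ rate, while three levels admit no uniformly consistent estimator.

### 3.3 Estimation of All Three Effects

When the whole vector $\beta$ is unknown, we replace $I_n$ by
$$J_n=\inf\Big\{\frac{\|\lambda^{b,f}-\lambda\|_n^2}{|b-\beta|^2}:\ b\in[-1,1]^3\setminus\{\beta\},\ f\in\mathcal H_0\Big\}.$$
The condition $J_n\ge\kappa$ says that no change of baseline, however rough, can imitate a change of coefficients along the realized covariate paths.

**Theorem 4.** *Let $s\ge1$ and $\mathcal D=[-1,1]$. For sufficiently small $\kappa>0$ and all large $n$,*
$$\inf_{\hat\beta}\ \sup E\big[|\hat\beta-\beta|\,\mathbf 1(J_n\ge\kappa)\big]\asymp n^{-s/(2s+1)},$$
*where the supremum is over $\mathcal P(s,\mathcal D)$ with all $\beta$ and all $Z_{1i}$. The estimator $\check\beta$ attains the upper bound, and does so for every $s>0$ and $\kappa>0$.*

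## 4 Examples

### 4.1 Example 1: Two Indistinguishable Treatment Effects

Assume (Z), $\beta_1\ne0$ and $m\ge1/(\rho|\beta_1|)$. Fix three doses $d_0-p<d_0<d_0+q$ in $\mathcal D$. Let $\gamma_0,\gamma_1\in[-1,1]$, and suppose $\delta=\gamma_0-\gamma_1$ satisfies $|\delta|\le1/2$. Take $Z_{3i}=0$ and censor only at $t=1$.

*Stages and dates.* Put $h=1/(6m)$, $u_k=1/6+kh$, and $B_k=(u_{k-1},u_k]$ for $1\le k\le m$. The decision for block $B_k$ is made at the date
$$t_k=u_{k-1}e^{-\beta_1z^*}<1.$$
Call a subject *fast* if $\beta_1(Z_{1i}-z^*)\ge\rho|\beta_1|$, and *slow* if $\beta_1(Z_{1i}-z^*)\le-\rho|\beta_1|$. There are at least $\rho n$ of each. At time $t_k$ no slow subject has entered $B_k$. Every fast subject has completed it, since
$$a_it_k\ge u_{k-1}e^{\rho|\beta_1|}\ge u_{k-1}+\rho|\beta_1|/6\ge u_k.$$

*Baseline and dose.* For $0<w\le h/4$, choose smooth functions $0\le\phi_k\le1$ that vanish outside $B_k$, equal 1 on $[u_{k-1}+w,u_k-w]$, and have $l$th derivative $O(w^{-l})$ for each $l$. For $j\in\{0,1\}$ and $\sigma\in[0,p+q)^m$, set $\beta_2=\gamma_j$ and
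$$\lambda_0(u)=\exp\Big\{-\gamma_jd_0+\delta\sum_k\sigma_k\phi_k(u)\Big\},\qquad Z_{2i}(t)=d_0+\sum_kD_k\,\phi_k(a_it)\mathbf 1(t>t_k).\tag{8}$$
Here $D_k\in\{-p,0,q\}$ is the $k$th decision. The resulting hazard is
$$\lambda_i(t)=a_i\exp\Big[\sum_k\{\delta\sigma_k+\gamma_jD_k\mathbf 1(t>t_k)\}\phi_k(a_it)\Big]\le e^4.\tag{9}$$

*Decisions.* The planned change of dose in block $k$ is $\tau_j(\sigma_k)$, where
$$\tau_0(x)=\begin{cases}q,&0\le x<p,\\-p,&p\le x<p+q,\end{cases}\qquad\tau_1(x)=\begin{cases}-p,&0\le x<q,\\q,&q\le x<p+q.\end{cases}$$
Define the likelihood factors
$$F_k^\pm(x)=\exp\sum_i\int\Big[x\phi_k(a_it)\,dN_i(t)-Y_i(t)a_i\{e^{x\phi_k(a_it)}-1\}dt\Big],$$
where the integral is over $(0,t_k]$ for $F_k^-$ and over $(t_k,1]$ for $F_k^+$. Put $\underline F_k=\min_{0\le x\le p+q}F_k^-(\delta x)$. At time $t_k$, using independent randomization, set
$$D_k=\begin{cases}\tau_j(\sigma_k)&\text{with probability }\underline F_k/F_k^-(\delta\sigma_k),\\0&\text{otherwise.}\end{cases}\tag{10}$$
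This acceptance step is in the spirit of Metropolis et al. (1953). On acceptance, it cancels the dependence of the earlier events on $\sigma_k$.

Finally, subject $i$ fails when its integrated hazard reaches $V_i$, where the $V_i$ are independent standard exponential variables. This defines the law $P_{j,\sigma}$ recursively over the decision dates, with the filtration generated by the events and the decisions.

We also use a *step version* $P'_{j,\sigma}$. It replaces $\phi_k$ by the indicator of $B_k$ in the dose in (8), and keeps the baseline and rule (10). Its doses take only the three chosen values, and its hazards are also bounded by $e^4$.

### 4.2 Example 2: The Original Estimating Equation

The weight (7) cannot simply be replaced by the centered weight of Zheng and Chen. Let $\lambda_0=1$ and $\beta_2=\beta_3=0$. Half of the subjects have $a_i=2$ and dose 0. The others have $a_i=1$ and dose 1. At the true parameter, the dose component of their estimating function, truncated at stage 1, is
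$$\sum_i\int_0^1(\tilde Z_i-\bar Z)\,d\tilde N_i=O_p(\sqrt n).$$

Now fix $\lceil n^{3/4}\rceil$ slow subjects. After each fast failure at a time $T\in[1/4,1/2]$, switch them to dose 0 during $(2T-n^{-2},2T]$. This rule is predictable. It changes no failure time, because $\beta_2=0$, and it changes $\bar Z$ uniformly on $[0,1]$ by only $O_p(n^{-1/4})$.

With probability tending to one, there are at least $cn$ such fast failures, and the term of each rises by at least $cn^{-1/4}$. No term of a fast subject falls. The windows have total length at most $1/n$, so they contain $O_p(1)$ slow failures. Hence the estimating function at the true parameter exceeds $cn^{3/4}$ with probability tending to one.

## 5 Discussion

### 5.1 What the lower bound uses

Example 1 has no misspecification, no informative censoring, and no shortage of information. It uses two features. First, the planned doses are aligned with the baseline hazard, as they may be when clinicians know which stages are dangerous. Second, the plan is revised in view of the fast subjects. Comparison within risk sets is designed to remove the first kind of dependence, and by Proposition 1 it does so when all subjects share a clock. Theorem 2 shows that with different clocks no method removes both.

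### 5.2 Limitations

Our results do not contradict root-$n$ theory for independent subjects. They concern worst cases over unknown dosing rules. A rule known to the analyst is additional information, and we prove no lower bound in that case. We also do not assume that $\bar Z$ converges uniformly, as Zheng and Chen do. That condition fails in Example 1, and Proposition 1 does not need it.

The lagged and two-level estimators use the values of $\beta_1$ and $\beta_3$. For a finite dose set with at least three points, fixed $\beta_1\ne0$ and $s>0$, we place the minimax rate between $n^{-2s/(4s+1)}$ and $n^{-s/(2s+1)}$ but do not determine it.

## 6 Technical Details

All true and candidate hazards are bounded in absolute value by $A=e^2L+1$. "Predictable" refers to calendar time. For predictable $g_i$ with $|g_i|\le1$, the process
$$\exp\Big\{\sum_i\int g_i\,dN_i-\sum_i\int(e^{g_i}-1)Y_i\lambda_i\,dt\Big\}$$
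is a nonnegative local martingale. Since $e^x-1-x\le x^2$ for $|x|\le1$, it follows that
$$E\exp\Big\{\sum_i\int g_i\,dM_i-A\sum_i\int Y_ig_i^2\,dt\Big\}\le1.\tag{11}$$

We use two further standard results. The class $\mathcal H_s$ has a uniform $\epsilon$-net of log cardinality at most $C\epsilon^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The likelihood ratio between positive bounded intensities $Y_i\lambda_i$ and $Y_i\lambda_i^\circ$ is
$$\exp\sum_i\int\{\log(\lambda_i/\lambda_i^\circ)\,dN_i-Y_i(\lambda_i-\lambda_i^\circ)\,dt\}\tag{12}$$
(Andersen et al. 1993, Section II.7).

The proofs rest on three lemmas.

**Lemma 1.** *If the $H_i$ are predictable and $|H_i|\le1$, then*
$$G^*=\max_{j\le n}\ \sup_{0\le x\le3}\Big|\sum_{i\le j}\int_0^x\tilde H_i\,d\tilde M_i\Big|$$
*satisfies $EG^*\le C\sqrt n$. Moreover, $|\sum_i\int_B\psi\tilde H_i\,d\tilde M_i|\le2G^*$ for every random interval $B$ and every random monotone function $\psi:B\to[0,1]$.*

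**Lemma 2.** *For $s>0$ and $x\ge0$,*
$$P\big(\|\lambda^{\check\beta,\check f}-\lambda\|_n^2>C\epsilon_n^2+x\big)\le e^{-cnx}.$$
*If $\beta_1$ and $\beta_3$ are known, then $\|\lambda^{\check\beta,\check f}-\lambda\|_n^2\ge cI_n(\check\beta_2-\beta_2)^2$.*

**Lemma 3.** *In Example 1:*

*(a) The uniform mixtures of $P_{0,\sigma}$ and of $P_{1,\sigma}$ give the same law to $(N,D)$.*

*(b) Suppose $|\delta|\le c\min\{w^s,(nh)^{-1/2}\}$ with $c$ small, and $n$ is large. Then $\lambda_0\in\mathcal H_s$. Under each $P_{j,\sigma}$ and each $P'_{j,\sigma}$, with probability at least $0.95$, at least half of the $D_k$ are nonzero and $I_n\ge\kappa_0(\rho,\mathcal D)$.*

*(c) The Kullback–Leibler divergence of $P'_{j,\sigma}$ from $P_{j,\sigma}$, as laws of $(N,D)$, is at most $Cn\gamma_j^2w/h$.*

**Proof of Lemma 1.** For $(\alpha,x)\in[0,1]^2$, put
$$G(\alpha,x)=n^{-1/2}\sum_{i\le\alpha n}\int H_i(t)\mathbf 1(a_it\le3x)\,dM_i(t).$$
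Let $G_l$ be $G$ with both arguments rounded down to multiples of $2^{-l}$. Put $G_{-1}=0$, and choose $l_n$ with $2^{l_n}\le n<2^{l_n+1}$.

For $l\le l_n$, the difference $G_l-G_{l-1}$ ranges over at most $(2^l+1)^2$ stochastic integrals. Each has a predictable integrand bounded by $n^{-1/2}$ and supported on subject-time of total length at most $Cn2^{-l}$. By (11),
$$E\exp\{\pm2^{l/2}(G_l-G_{l-1})\}\le C$$
for each of them. Summing these bounds and applying Jensen's inequality gives $E\sup|G_l-G_{l-1}|\le C(l+1)2^{-l/2}$, which is summable in $l$.

The remainder $G-G_{l_n}$ involves at most two further subjects and one of $2^{l_n}$ stage intervals, each of length at most $6/n$. Let $n_k$ be the number of events in the $k$th interval. Its compensator is at most $C$, so $En_k^2\le C$ and $E\max_kn_k\le C\sqrt n$. Since $\sup|G-G_{l_n}|\le n^{-1/2}(C+\max_kn_k)$, the first claim follows.

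For the second claim, write $\psi=\int_0^1\mathbf 1(\psi>z)\,dz$. Each level set is an interval, over which the integral is at most $2G^*$ in absolute value. ∎

**Proof of Lemma 2.** For $g=\lambda^{b,f}-\lambda$, put $\nu(g)=n^{-1}\sum_i\int g_i\,dM_i$. Up to a term free of $(b,f)$, the contrast (4) equals $\|g\|_n^2-2\nu(g)$. Applying (11) to $\pm g/(4A)$ gives
$$E\exp\Big[\frac n{4A}\Big\{\pm\nu(g)-\frac14\|g\|_n^2\Big\}\Big]\le1.$$
Hence $\Xi=\max_{\mathcal N}\{|\nu(g)|-\|g\|_n^2/4\}$ satisfies $P(\Xi>x)\le2|\mathcal N|e^{-nx/(4A)}$. Here $\log|\mathcal N|\le C\epsilon_n^{-1/s}=Cn\epsilon_n^2$.

Some element $g'$ of the net has $\|g'\|_n\le C(\epsilon_n+n^{-(s\wedge1)})\le C\epsilon_n$. The minimizer $\check g$ satisfies
$$\tfrac12\|\check g\|_n^2-2\Xi\le\tfrac32\|g'\|_n^2+2\Xi.$$
This proves the tail bound.

If $\beta_1$ and $\beta_3$ are known, the additive terms cancel. The remaining terms are bounded away from zero, so
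$$\|\check g\|_n^2\ge\frac cn\sum_i\int\tilde Y_i\big\{\log(\check f/\lambda_0)+(\check\beta_2-\beta_2)\tilde Z_i\big\}^2du\ge c(\check\beta_2-\beta_2)^2I_n.$$
The last step minimizes over the value of $\log(\check f/\lambda_0)$ at each stage. ∎

**Proof of Lemma 3.** (a) As reference measure, take independent exponential lifetimes with rates $a_i$, censored at 1, together with counting measure for $D$. The blocks are disjoint. By (9), (10) and (12), the density of $(N,D)$ under $P_{j,\sigma}$ is therefore
$$\prod_{k=1}^m\Big[\mathbf 1(D_k=0)\{F_k^-(\delta\sigma_k)-\underline F_k\}F_k^+(\delta\sigma_k)+\mathbf 1\{D_k=\tau_j(\sigma_k)\}\,\underline F_k\,F_k^+(\delta\sigma_k+\gamma_jD_k)\Big].$$
The functions $F_k^\pm$ and the number $\underline F_k$ depend on the path of $N$, but not on $j$ or $\sigma$. So the average over $\sigma$ factorizes over $k$.

If $D_k=0$, the $k$th factor does not involve $j$. Suppose $D_k=d\in\{-p,q\}$. The translation $x\mapsto x+d$ maps $\{\tau_0=d\}$ onto $\{\tau_1=d\}$, and
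$$\delta x+\gamma_0d=\delta(x+d)+\gamma_1d.$$
Consequently
$$\int_{\{\tau_0=d\}}F_k^+(\delta x+\gamma_0d)\,dx=\int_{\{\tau_1=d\}}F_k^+(\delta x+\gamma_1d)\,dx.$$
Every averaged factor is thus the same for $j=0$ and $j=1$.

(b) We have $e^{-2}\le\lambda_0\le e^2$. The oscillation of $\lambda_0$ is at most $C|\delta|$, and its $l$th derivative is $O(|\delta|w^{-l})$ for $l\ge1$. For $s>0$, it follows that
$$|\lambda_0^{(r)}(u)-\lambda_0^{(r)}(u')|\le C|\delta|w^{-r}\min(1,|u-u'|/w)\le C|\delta|w^{-s}|u-u'|^{s-r}.$$
Hence $\lambda_0\in\mathcal H_s$ when $c$ is small.

The function $\log F_k^-$ is concave, so the minimum defining $\underline F_k$ is attained at an endpoint $x\in\{0,p+q\}$. Fix either endpoint and put $g_i(t)=\delta(x-\sigma_k)\phi_k(a_it)$. In both versions, a subject in $B_k$ at a time $t\le t_k$ has hazard $a_ie^{\delta\sigma_k\phi_k(a_it)}$. Therefore
$$\log\frac{F_k^-(\delta x)}{F_k^-(\delta\sigma_k)}=\sum_i\int_0^{t_k}g_i\,dM_i-\sum_i\int_0^{t_k}(e^{g_i}-1-g_i)Y_i\lambda_i\,dt.$$
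The expected absolute value is at most $C(|\delta|\sqrt{nh}+nh\delta^2)$. Using $1-z\le|\log z|$ and summing over the two endpoints, we get $P(D_k=0)\le0.02$ when $c$ is small. By Markov's inequality, at least half of the $D_k$ are nonzero with probability at least $0.96$.

Every subject with $V_i>e^4$ survives to $t=1$, and so is at risk at all stages up to $1/e>u_m$. With probability tending to one, there are at least $\rho e^{-e^4}n/2$ such fast subjects and as many slow ones.

Consider a stage at which $\phi_k=1$ and $D_k\ne0$. The fast subjects have dose $d_0$ there, and the slow subjects have dose $d_0+D_k$. So $v\ge\rho e^{-e^4}\min(p,q)^2/4$ at that stage. These stages have total length at least $(m/2)(h/2)=1/24$. This gives $I_n\ge\kappa_0$.

(c) The decision probabilities are the same functions of the past in both versions, so they cancel in the likelihood ratio. By (12), the divergence is
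$$E'\sum_i\int Y_i\{\lambda_i'\log(\lambda_i'/\lambda_i)-\lambda_i'+\lambda_i\}\,dt.$$
The hazards differ only on stages of total length $2wm=w/(3h)$. On these, $|\log(\lambda_i'/\lambda_i)|\le2|\gamma_j|$, so the integrand is at most $C\gamma_j^2$. ∎

**Proof of Proposition 1.** In either case the $\tilde M_i$ are orthogonal martingales for one filtration indexed by stage, and $\bar Z$ is predictable for it. For independent subjects, this filtration is the join of their individually rescaled filtrations.

Let $\xi(b)$ be the $d\tilde M$ part of $U(b)$. By the martingale isometry,
$$E\sup_b|\xi(b)|\le E|\xi(0)|+\int_{-1}^1E|\xi'(b)|\,db\le Cn^{-1/2}.$$
By (2), the remaining part is
$$\frac1n\sum_i\int\lambda_0\tilde Y_i(\tilde Z_i-\bar Z)\{e^{(\beta_2-b)\tilde Z_i}-e^{(\beta_2-b)\bar Z}\}\,du.$$
It vanishes at $b=\beta_2$ and has absolute value at least $cI_n|b-\beta_2|$. So a minimizer satisfies $cI_n|\hat\beta_2-\beta_2|\le2\sup|\xi|$. ∎

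**Proof of Theorem 2.** Take $w=h/4$ in Example 1. The doses lie in $[d_0-p,d_0+q]\subset\mathcal D$. The observed data are a function of $(N,D)$ that does not depend on $j$ or $\sigma$. Now apply Lemma 3(a) and (b). ∎

The lower bounds below use the following reduction. Suppose two families have $\beta_2=\gamma_0$ and $\beta_2=\gamma_1$, and their mixtures are within $0.2$ in total variation. Suppose also that the information condition holds with probability at least $0.9$ under every member. For any estimator, the two mixture probabilities of $|\hat\beta_2-\gamma_j|\ge|\gamma_0-\gamma_1|/2$ sum to at least $0.8$. Some member therefore gives this event probability at least $0.4$. Hence
$$\text{minimax risk}\ \ge\ (0.4-0.1)\,|\gamma_0-\gamma_1|/2.\tag{13}$$

**Proof of Theorem 1.** *Lower bound.* If $\beta_1\ne0$, apply Theorem 2 with
$$m=\big\lceil\max\{1/(\rho|\beta_1|),\ n^{1/(2s+1)}\}\big\rceil.$$
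Then $m^{-s}\le\sqrt{m/n}$, and (13) gives $R_n\ge c\min\{|\beta_1|^s,\epsilon_n\}$.

For the term $n^{-1/2}$, take independent subjects with $\lambda_0=1$ and $Z_{3i}=0$, divided evenly between two constant doses. Compare $\beta_2=0$ with $\beta_2=cn^{-1/2}$. The divergence is at most $Cc^2$. After decreasing $\kappa_0$ if necessary, $P(I_n\ge\kappa_0)\to1$. Pinsker's inequality and (13) give $R_n\ge cn^{-1/2}$.

*Upper bound.* By Lemma 2, the risk of $\check\beta_2$ is at most $C\epsilon_n$. It remains to treat the lagged estimator when $|\beta_1|\le n^{-1/(2s+1)}$. In that range $\ell\to0$ uniformly.

*Step 1: noise.* The quantity $S(a_it-\ell_j)$ involves subject $k$ at calendar time $(a_it-\ell_j)/a_k$. This time is at most $t$, because $|a_i-a_k|\le2e|\beta_1|\le\ell$. With $S$ set to zero at nonpositive arguments, $t\mapsto S(a_it-\ell_j)$ is therefore predictable.

The factor $\eta/y$ is monotone and at most 1 on the intervals where it appears in (6). Lemma 1 now shows that the $d\tilde M$ parts of $U(\beta_2)$ and $U'(\beta_2)$ have expected absolute value at most $Cn^{-1/2}$.

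*Step 2: bias.* By (2), the $du$ part of $U(\beta_2)$ is
$$\int_0^{u^*}S(u)\Big\{\lambda_0(u)-\sum_j\omega_j\lambda_0(u+\ell_j)\Big\}du.$$
By Taylor's theorem, its absolute value is at most $C\ell^s$. Hence
$$E|U(\beta_2)|\le C(|\beta_1|^s+n^{-1/2}).\tag{14}$$

*Step 3: slope.* The $du$ part of $-U'(\beta_2)$ is
$$\Gamma=\int_0^{u^*}\lambda_0(v+y\bar Z^2)\,du-\sum_j\omega_j\int_0^{u^*}\lambda_0(u+\ell_j)\,y(u)\bar Z(u)\bar Z(u+\ell_j)\,du.$$
Put $g=\lambda_0y\mathbf 1_{[0,u^*]}$. By (5), the sum over $j$ differs from $\int g(u)\bar Z(u)\bar Z(u+\ell)\,du$ by at most $3L\eta+C\ell^{s\wedge1}$. Next, $2xx'\le x^2+x'^2$ and a change of variable give
$$\int g(u)\{\bar Z(u)^2-\bar Z(u)\bar Z(u+\ell)\}\,du\ge\frac12\int\{g(u)-g(u-\ell)\}\bar Z(u)^2du\ge-C\ell^{s\wedge1}.$$
The last step holds because $g$ is the product of a Hölder function and a function of total variation at most 2.

Finally, $v\le y<\eta$ beyond $\bar u$, so $\int_0^{u^*}v\,du\ge I_n-3\eta-\ell_r$. On $\{I_n\ge\kappa\}$ we conclude, for large $n$, that
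$$\Gamma\ge\frac\kappa L-6L\eta-C\ell^{s\wedge1}\ge\frac\kappa{2L}.$$

*Step 4: conclusion.* By Lemma 2, Step 1 and Markov's inequality, the two bounds
$$|\check\beta_2-\beta_2|\le\eta',\qquad|U'(\beta_2)+\Gamma|\le\kappa/(8L)$$
hold on $\{I_n\ge\kappa\}$ outside an event of probability at most $Cn^{-1/2}$. When they hold, the search interval contains $\beta_2$ and lies within $2\eta'$ of it. Since $|U''|\le C_1$, we have $-U'\ge\kappa/(4L)$ throughout that interval. Thus
$$|\hat\beta_2-\beta_2|\le\frac{4L}\kappa|U(\hat\beta_2)-U(\beta_2)|\le\frac{8L}\kappa|U(\beta_2)|.$$
On the exceptional event the error is at most 2. Together with (14), this completes the proof. ∎

**Proof of Theorem 3.** (a) The weights (7) satisfy $W_i=W_i\tilde Y_i$ and $\sum_iW_i=0$. For $z,z'\in\{0,1\}$ we have $(2z-1)(z-z')=(z-z')^2$. Therefore
$$\frac1n\sum_iW_i\tilde Z_i=\frac1{n^2}\sum_{i<j}\tilde Y_i\tilde Y_j(\tilde Z_i-\tilde Z_j)^2=yv.$$
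By (2),
$$U(b)=(e^{\beta_2-b}-1)\int\lambda_0yv\,du+e^{-b}\xi_1+\xi_0.$$
Here $\xi_1$ and $\xi_0$ equal $n^{-1}\sum_i\int W_i\tilde H_i\,d\tilde M_i$, with $H_i=Z_{2i}$ and $H_i=1-Z_{2i}$ respectively. Since $y\ge v$, the Cauchy–Schwarz inequality gives $\int\lambda_0yv\,du\ge I_n^2/(3L)$.

Each of $\xi_0$ and $\xi_1$ can be written as
$$\frac1{n^2}\sum_j\sum_{i<j}\int_0^{a_jT_j^*}\varepsilon_i\tilde H_i\,d\tilde M_i-\frac1n\sum_i\int\Big(\frac1n\sum_{j<i}\varepsilon_j\Big)\tilde H_i\,d\tilde M_i.$$
The first term is at most $G^*/n$ in absolute value, with $G^*$ as in Lemma 1 for the integrands $\varepsilon_i\tilde H_i$. In the second term, $\varepsilon_j(a_it)$ involves subject $j$ at calendar time $a_it/a_j\le t$. Its integrand is therefore predictable and bounded by 1. Hence $E|\xi_0|+E|\xi_1|\le Cn^{-1/2}$. A minimizer of $|U|$ satisfies $I_n^2|\hat\beta_2-\beta_2|\le C(|\xi_0|+|\xi_1|)$, which proves (a).

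(b) Use the step version of Example 1, with
$$m=\lceil n^{1/(4s+1)}\rceil,\qquad w=h^2,\qquad\gamma_0=0,\qquad\gamma_1=cw^s.$$
For large $n$ we have $m\ge1/(\rho|\beta_1|)$. Moreover,
$$n\delta^2w/h=nh\delta^2=c^2nh^{4s+1}\le c^2.$$
So Lemma 3(b) applies. For small $c$, Lemma 3(c) and Pinsker's inequality show that each $P'_{j,\sigma}$ is within $0.1$ of $P_{j,\sigma}$ in total variation, as a law of $(N,D)$. By Lemma 3(a), the two mixtures of step versions are within $0.2$. In the step version the data are again a fixed function of $(N,D)$. Now (13) gives $R_n\ge ch^{2s}\ge cn^{-2s/(4s+1)}$. ∎

**Proof of Theorem 4.** On $\{J_n\ge\kappa\}$ we have $|\check\beta-\beta|\le\kappa^{-1/2}\|\lambda^{\check\beta,\check f}-\lambda\|_n$. Lemma 2 gives the upper bound.

For the lower bound, divide the subjects as evenly as possible among the four values of $(Z_1,Z_3)\in\{0,1\}^2$. Take $\beta_1=1$ and $\beta_3=0$, so that $Z_3$ does not affect the events. Use Example 1 with
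$$z^*=\tfrac12,\quad\rho=\tfrac13,\quad d_0=0,\quad p=q=1,\quad m=\lceil n^{1/(2s+1)}\rceil,\quad w=h/4,\quad|\delta|=cm^{-s}.$$
By Lemma 3(a) and (13), it suffices to show that $J_n\ge c$ with probability at least $0.9$ under every $P_{j,\sigma}$.

Subjects with $Z_1=1$ have dose 0. Subjects with $Z_1=0$ have dose $\zeta(t)=\sum_kD_k\phi_k(t)$. As in the proof of Lemma 3(b), with probability at least $0.9$ each of the four groups has at least $cn$ survivors at $t=1$, and $\int\zeta^2\ge1/24$. We work on this event.

Fix $b\in[-1,1]^3$ and $f\in\mathcal H_0$, and put $\Delta=\|\lambda^{b,f}-\lambda\|_n$. In each group, the difference between the candidate and true hazards has $L^2[0,1]$ norm at most $C\Delta$. Subtracting two groups that differ only in $Z_3$ gives $|b_3|\le C\Delta$.

Put $\theta=e^{1-b_1}\in[1,e^2]$. The two groups with $Z_3=0$ give, in the norm of $L^2[0,1/3]$,
$$\|fe^{b_2\zeta}-\lambda_0e^{\beta_2\zeta}\|\le C\Delta,\qquad\|f-\theta\lambda_0(\theta\,\cdot)\|\le C\Delta.\tag{15}$$
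The second bound uses the substitution $u=e^{b_1}t$.

On $[0,e^{-2}/6]$ we have $\zeta=0$ and $\lambda_0(u)=\lambda_0(\theta u)=1$. So (15) gives $|\theta-1|\le C\Delta$, and hence $|b_1-\beta_1|\le C\Delta$. Since $s\ge1$, the function $\lambda_0$ is Lipschitz, and the second bound in (15) yields $\|f-\lambda_0\|\le C\Delta$. The first bound then yields $|b_2-\beta_2|\,\|\zeta\|\le C\Delta$. Thus $|b-\beta|\le C\Delta$, which proves $J_n\ge c$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *J. Econometrics* 68, 29–51.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

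Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. *J. Bus. Econom. Statist.* 10, 20–26.

Chen, Y. Q. and Jewell, N. P. (2001). On a general class of semiparametric hazards regression models. *Biometrika* 88, 687–702.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266, revised version.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika* 81, 61–71.

Lin, D. Y. and Ying, Z. (1995). Semiparametric analysis of general additive-multiplicative hazard models for counting processes. *Ann. Statist.* 23, 1712–1734.

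Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Luo, X., Xu, G. and Ying, Z. (2011). Sequential analysis of Cox model under response dependent allocation. arXiv:1106.2790.

Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H. and Teller, E. (1953). Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21, 1087–1092.

Reynaud-Bouret, P. (2006). Penalized projection estimators of the Aalen multiplicative intensity. *Bernoulli* 12, 633–661.

Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* 70, 315–326.

Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* 18, 354–372.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

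Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory* 13, 667–678.

Zheng, C. and Chen, Y. Q. (2016). On a shape-invariant hazard regression model. arXiv:1603.06988.
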